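# An Optimal Parametric Algorithm for Generalized Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum of $p$ convex-concave ratios is to be minimized over a compact convex set, with denominators between $1$ and $\kappa$. The smallest error that a deterministic method can guarantee with $k$ unweighted parametric subproblems is studied. A secant-type algorithm is shown to use the optimal number of subproblems, up to a factor depending only on $\kappa$, for every $p$ and every accuracy. For fixed $\kappa\ge2$ and $2\le p\le k\le\exp(p^{1/4})$, the optimal error is $[\Theta(\log p/\log k)]^k$. If the vector of denominators is confined to an ellipsoid within the same bounds, the worst case over all $p$ and all such ellipsoids is $[\Theta(1/\log k)]^k$. Without convexity, two ratios already exclude a superlinear worst-case rate.

**Key Words.** Generalized fractional programming, parametric methods, superlinear convergence, oracle complexity.

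## 1. Introduction

This paper asks how many parametric subproblems are needed to solve

$$\text{(P)}\qquad \bar\theta=\min_{x\in S}\ \max_{1\le i\le p} f_i(x)/g_i(x).$$

Write $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_p)$. Our assumptions are as follows.

(H1) $S\subset R^n$ is nonempty, compact, and convex; the $f_i$ are continuous and convex; the $g_i$ are continuous and concave.

(H2) $0\le\bar\theta\le1$ and $g(S)\subset D$, where $D$ is a compact convex subset of $[1,\kappa]^p$ and $\kappa\ge2$.

If $D$ is the whole cube, (H2) is only a normalization for programs with positive denominators in which the $f_i$ are nonnegative or the $g_i$ are affine. The number $\bar\theta$ is the unique zero of

$$(\mathrm P_\theta)\qquad F(\theta)=\min_{x\in S}\ \max_{1\le i\le p}\,[f_i(x)-\theta g_i(x)].$$

For $p=1$, the function $F$ is concave, and Dinkelbach's method converges superlinearly (Refs. 1–2). Wang, Chen, and Xia (Ref. 3) recently proved that the optimal error after $k$ subproblems is then $[\Theta(1/k)]^k$.

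Crouzeix, Ferland, and Schaible (Ref. 4) analyzed the extension to $p>1$. They found that $F$ need not be concave, that a second ratio reduces their method to linear convergence, and that their bound deteriorates as ratios are added. This raises the question whether these losses belong to their method or to every method based on $(\mathrm P_\theta)$.

Later work recovered superlinear convergence under uniqueness or regularity conditions, by reweighting the subproblems (Refs. 5–6) or passing to the dual (Ref. 7). Interval methods are studied in Ref. 8. Gugat (Ref. 9) gave a method that is always superlinear on a class of generalized fractional programs, so superlinear convergence as such is not new. These superlinear results are asymptotic. We know of no earlier determination of the number of subproblems $(\mathrm P_\theta)$ that is needed when $p>1$.

A *parametric method* is a deterministic rule that chooses real numbers $\theta_1,\dots,\theta_k$ in turn and then estimates $\bar\theta$. For each $\theta_j$, it receives $F(\theta_j)$, an optimal solution $x$, the vectors $f(x)$ and $g(x)$, and an optimal multiplier vector if one exists. The method may depend on $D$ and $k$. Let $E_k(D)$ be the infimum, over all methods, of the worst error over all programs satisfying (H1), (H2) and all valid replies. The optimal convergence factor is

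$$\rho_k(D)=E_k(D)^{1/k}.$$

Throughout, $c$ and $C$ denote positive constants depending only on $\kappa$, and $\asymp$ means equality up to such constants.

Section 2 bounds the oscillation of the slopes of $F$ by configurations in $D$ that we call ladders. Section 3 presents the algorithm, which uses only $\kappa$ and values of $F$. In Section 4, every ladder is turned into a family of hard programs. As a result, this one algorithm uses the optimal number of subproblems, up to a factor $C$, for *every* $D$ of diameter at least $1$ in the maximum norm. Section 5 gives the dependence on the number of ratios:

$$\rho_k([1,\kappa]^p)\asymp\min\{1,\log p/\log k\},\qquad p\ge2,\quad 2\le k\le\exp(p^{1/4}).$$

Section 6 shows that the supremum of $\rho_k(D)$ over all $p$ and all ellipsoids $D\subset[1,\kappa]^p$ is of order $1/\log k$.

For fixed $p$ and $k\to\infty$, the algorithm remains optimal up to a factor $2+o(1)$, but our explicit estimates of the rate do not match. The lower bounds concern $(\mathrm P_\theta)$ and do not cover methods that change the weights or otherwise alter the subproblem.

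## 2. Slopes of F

Let $\Delta$ be the unit simplex of $R^p$, and let $\mathbf 1=(1,\dots,1)$. For $\theta\ge0$, the function $y\cdot[f(x)-\theta g(x)]$ has a saddle point $(x(\theta),y(\theta))$ on $S\times\Delta$, with value $F(\theta)$. Put

$$L(a,b)=\frac{F(a)-F(b)}{b-a},\qquad \sigma(\theta)=L(\theta,\bar\theta).$$

The first estimate is familiar from the theory of marginal values (Ref. 10).

**Proposition 2.1.** If $0\le a<b$, then

$$1\le y(b)\cdot g(x(a))\le L(a,b)\le y(a)\cdot g(x(b))\le\kappa. \tag{1}$$

**Proof.** By the saddle inequalities,

$$F(b)\le y(b)\cdot[f(x(a))-b\,g(x(a))]\le F(a)+(a-b)\,y(b)\cdot g(x(a)).$$

The same holds with $a$ and $b$ exchanged. □

A *ladder* in $D$ of length $l$, with levels $\lambda<\mu$, consists of points $v^0,\dots,v^l\in D$ and $y^1,\dots,y^l\in\Delta$ such that

$$y^j\cdot v^i\le\lambda\quad(i<j),\qquad y^j\cdot v^i\ge\mu\quad(i\ge j). \tag{2}$$

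Its *gap* is $\mu-\lambda$. Necessarily, $1\le\lambda<\mu\le\kappa$. Such triangular systems go back to James's work on reflexivity; see Ref. 11.

Let $\eta_l$ be the supremum of the gaps of ladders of length $l$ in $D$, or $0$ if there are none. Then $\eta_l$ is nonincreasing, and $\eta_1$ is the diameter of $D$ in the maximum norm. Define

$$\omega_k=\min_{l\ge1}\,(\eta_l+l/k).$$

**Proposition 2.2.** We have $\eta_l\to0$ and $\omega_k\le3\kappa k^{-1/p}$.

**Proof.** Take a ladder with gap $\eta$. For $j<j'$, (2) gives $(y^j-y^{j'})\cdot v^j\ge\eta$. If $p=1$, this is impossible, so $\eta_2=0$ and $\omega_k\le2/k$.

If $p\ge2$, put $t=\eta/\kappa$. Since $(u-u')\cdot v^j<\kappa$ for $u,u'\in\Delta$, the simplices $y^j+t\Delta$ are disjoint. They lie in $(1+t)\Delta$, so $l\,t^{p-1}\le2^{p-1}$. Hence $\eta_l\le2\kappa l^{-1/(p-1)}$. Now take $l=\lceil k^{1-1/p}\rceil$. □

For one ratio, $\sigma$ is monotone. The next result replaces this property.

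**Proposition 2.3.** Let $t_0,t_1,\dots$ be a strictly monotone sequence of nonnegative numbers, all strictly on one side of $\bar\theta$. For all $m,l\ge1$,

$$\sum_{j=1}^m|\sigma(t_j)-\sigma(t_{j-1})|\le m\eta_l+2l(\kappa-1). \tag{3}$$

If the sequence is infinite, then $\sigma(t_j)$ converges.

**Proof.** Fix $\delta>\eta_l$ and a real $\lambda$. Call a point *low* if $\sigma\le\lambda$ there, and *high* if $\sigma\ge\lambda+\delta$.

If $s$ lies between $\bar\theta$ and $t$, then $\sigma(t)$ is a proper convex combination of $\sigma(s)$ and $L(s,t)$. Thus, for a pair consisting of a high and a low point, $L\ge\lambda+\delta$ if the point farther from $\bar\theta$ is high, and $L\le\lambda$ if it is low.

Suppose that the sequence contains points

$$a_0<b_1<a_1<\dots<b_l<a_l,$$

where the $a_i$ are high and the $b_j$ low if the sequence is to the right of $\bar\theta$, and the reverse if it is to the left. In both cases, $L(a_i,b_j)\le\lambda$ for $i<j$, and $L(a_i,b_j)\ge\lambda+\delta$ for $i\ge j$. By (1), the points $v^i=g(x(a_i))$ and $y^j=y(b_j)$ form a ladder with gap $\delta$. This contradicts $\delta>\eta_l$.

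Hence no $2l+2$ points of the sequence are alternately high and low. Since $\eta_l\to0$, this proves the convergence statement. It also shows that $[\lambda,\lambda+\delta]$ lies between $\sigma(t_{j-1})$ and $\sigma(t_j)$ for at most $2l$ indices $j$. Integrating this count over $\lambda\in[1,\kappa]$ gives

$$\sum_{j=1}^m\big(|\sigma(t_j)-\sigma(t_{j-1})|-\delta\big)_+\le2l(\kappa-1).$$

Letting $\delta\downarrow\eta_l$ yields (3). □

## 3. The Algorithm and Its Rate

Since $\bar\theta=\theta+F(\theta)/\sigma(\theta)$, it suffices to predict $\sigma(\theta)$. We do so with a secant through two points on the same side of $\bar\theta$.

*Step 1.* Set $[\alpha,\beta]=[0,1]$ and $k=1$. Choose $\theta_1\in[0,1]$.

*Step 2.* Compute $F(\theta_k)$ and an optimal solution $x^k$ of $(\mathrm P_{\theta_k})$. Stop if $F(\theta_k)=0$.

*Step 3.* Assign the value $\theta_k+F(\theta_k)/\kappa$ to $\alpha$ if $F(\theta_k)>0$, and to $\beta$ otherwise.

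*Step 4.* Let $j<k$ be the last index for which $F(\theta_j)$ has the sign of $F(\theta_k)$, and put $s_k=L(\theta_j,\theta_k)$. If there is no such index, put $s_k=\kappa$.

*Step 5.* Let $\theta_{k+1}$ be the point of $[\alpha,\beta]$ nearest to $\theta_k+F(\theta_k)/s_k$. Increase $k$ by one and return to Step 2.

Write $e_k=|\theta_k-\bar\theta|$, with $e_k=0$ after termination. The estimate after $k$ subproblems is $\theta_{k+1}$. The feasible points are comparably accurate: from $f_i(x^k)-\theta_kg_i(x^k)\le F(\theta_k)$ and (1), we get

$$\max_i f_i(x^k)/g_i(x^k)\le\bar\theta+\kappa e_k.$$

**Theorem 3.1.** Under (H1), (H2), the algorithm terminates or $e_{k+1}/e_k\to0$. For all $k\ge1$,

$$e_{k+1}\le(4\kappa^2\omega_k)^k\le(12\kappa^3k^{-1/p})^k, \tag{4}$$

$$e_{k+1}\le\kappa(1-1/\kappa)^{(k-1)/2}. \tag{5}$$

**Proof.** We need only consider iterates different from $\bar\theta$. Put $\sigma_k=\sigma(\theta_k)\in[1,\kappa]$. The endpoint assigned in Step 3 lies between $\theta_k$ and $\bar\theta$, at distance at most $(1-1/\kappa)e_k$ from $\bar\theta$. So the intervals $[\alpha,\beta]$ are nested and contain $\bar\theta$. If $j$ is the index of Step 4, then

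$$e_k\le(1-1/\kappa)e_j. \tag{6}$$

The projection in Step 5 does not increase the error. Hence

$$e_{k+1}/e_k\le|1-\sigma_k/s_k|\le\kappa. \tag{7}$$

At the first iterate on each side, this quotient is at most $1$. At any other iterate,

$$s_k=\frac{\sigma_je_j-\sigma_ke_k}{e_j-e_k},\qquad s_k-\sigma_k=\frac{(\sigma_j-\sigma_k)e_j}{e_j-e_k}.$$

As $s_k\ge1$, (6) and (7) give

$$e_{k+1}/e_k\le\kappa|\sigma_j-\sigma_k|.$$

The iterates on each side are strictly monotone, so Proposition 2.3 applies to both sides. It shows that the quotients tend to zero and that, for every $l$,

$$\sum_{i=1}^k e_{i+1}/e_i\le2+\kappa[k\eta_l+4l(\kappa-1)]\le4\kappa^2(k\eta_l+l).$$

The arithmetic-geometric mean inequality and Proposition 2.2 now give (4).

At least $(k+1)/2$ of the points $\theta_1,\dots,\theta_{k+1}$ lie on one side. By (6), the last of these has error at most $(1-1/\kappa)^{(k-1)/2}$. Up to index $k+1$, the error can then grow only once, by a factor at most $\kappa$. This proves (5). □

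For $p=1$, (4) is the optimal rate of Ref. 3.

## 4. Optimality of the Algorithm

We first show that a ladder of length $l$ allows $F$ to consist of $l$ concave arcs.

Fix a ladder (2). Let $\Phi:R\to R$ be continuous and piecewise affine, with finitely many pieces, slopes in $[-\mu,-\lambda]$, and a zero in $[0,1]$. Suppose that the pieces carry labels from $\{1,\dots,l\}$, nondecreasing from left to right, and that $\Phi$ is concave on the union of the pieces with any one label.

If $\theta$ belongs to a piece with label $j$ and slope $-h$, let $v(\theta)$ be the unique point of the segment $[v^{j-1},v^j]$ with $y^j\cdot v(\theta)=h$. Put

$$x(\theta)=\big(\theta v(\theta)+\Phi(\theta)\mathbf 1,\ v(\theta)\big)\in R^{2p},\qquad y(\theta)=y^j. \tag{8}$$

At a breakpoint, both choices are admitted.

**Proposition 4.1.** Let $M\ge1$, let $S$ be the convex hull of the points $x(\theta)$ with $|\theta|\le M$, and let $f(u,v)=u$, $g(u,v)=v$. Then $S$ is a polytope, and (H1), (H2) hold. For $|\theta|\le M$, we have $F(\theta)=\Phi(\theta)$, and (8) is a saddle point.

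**Proof.** The set $S$ is the convex hull of finitely many segments, and $g(S)\subset D$. We claim that, for all $a,b$,

$$\Phi(b)\le\Phi(a)+(a-b)\,y(b)\cdot v(a). \tag{9}$$

If $a$ and $b$ have the same label, this is concavity. If $a$ has the smaller label, then $a\le b$ and $y(b)\cdot v(a)\le\lambda$. If it has the larger label, then $a\ge b$ and $y(b)\cdot v(a)\ge\mu$. In the last two cases, (9) follows from the bounds on the slopes.

The right side of (9) is the value of $y(b)\cdot(u-bv)$ at $x(a)$. Hence $y(b)\cdot(u-bv)\ge\Phi(b)$ on $S$. At $x(b)$, we have $u-bv=\Phi(b)\mathbf 1$. The assertions follow. □

The next proof hides the zero by perturbing the inverse function, as is done for concave functions in Ref. 3.

**Theorem 4.1.** If $D$ contains a ladder of length $l$ with levels $\lambda<\mu$, then, for all $k\ge1$,

$$E_k(D)\ge\left[\frac{\mu-\lambda}{32\mu^2}\,\min\{1,l/k\}\right]^{k+1}. \tag{10}$$

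The bound holds already for linear ratios on polytopes with $O(k)$ vertices.

**Proof.** Put

$$m=\lceil(2k+5)/l\rceil\le8\max\{1,k/l\},\qquad r=\frac{\mu-\lambda}{4m\mu^2}\le\frac1{16}.$$

The points $\pm r^t$, $0\le t\le k+1$, divide $R$ into $2k+5$ intervals. Split these, from left to right, into at most $l$ groups of at most $m$ consecutive intervals. Let $\psi_0$ be continuous, with $\psi_0(0)=1/2$ and with slope $1/\lambda-(4s-2)r$ on the $s$th interval of each group. For $\xi\in\{-1,1\}^{k+1}$, define

$$\psi(z)=\psi_0(z)+2r\sum_{t=1}^{k+1}\xi_t\big(r^{t-1}-\max\{|z|,r^t\}\big)_+.$$

On each interval, the slopes of $\psi$ and $\psi_0$ differ by at most $2r$. So $\psi$ is concave on each group, and its slopes lie in

$$[1/\lambda-4mr,\ 1/\lambda]\subset[1/\mu,1/\lambda].$$

Also, $|\psi(0)-1/2|\le2r$. Therefore Proposition 4.1 applies to $\Phi=-\psi^{-1}$, with the groups as labels. The optimal value of the resulting program is $\psi(0)$.

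On the set $|z|\ge r^t$, the function $\psi$ depends only on $\xi_1,\dots,\xi_t$. Hence these signs determine the interval

$$I_t=[\psi(-r^t),\psi(r^t)].$$

They also determine $\Phi(\theta)$ and the reply (8) for every $\theta\notin I_t$, if we use the right-hand piece at breakpoints.

The length of $I_t$ is at most $2r^t$. Changing $\xi_t$ translates $I_t$ by $4r^t(1-r)>2r^t$. Thus the two candidates for $I_t$ are disjoint.

When the method submits $\theta_t$, choose $\xi_t$ so that $\theta_t\notin I_t$, and reply by (8). After $k$ replies, take $M\ge\max\{1,|\theta_1|,\dots,|\theta_k|\}$. The two values of $\xi_{k+1}$ give two programs consistent with all replies. Their optimal values differ by more than $2r^{k+1}$. The error exceeds $r^{k+1}$ for one of them. □

**Theorem 4.2.** Suppose that $D$ has diameter at least $1$ in the maximum norm.

(a) For all $k,l\ge1$, $\ \rho_k(D)\ge c\,\eta_l\min\{1,l/k\}$.

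(b) For all $k\ge1$, $\ c\,\omega_k^2\le\rho_k(D)\le C\omega_k$.

(c) If some parametric method guarantees error $\epsilon$ with $k\ge1$ subproblems, then the algorithm of Section 3 does so with at most $Ck$. For fixed $D$ and $k\to\infty$, it needs at most $(2+o(1))k$.

**Proof.** (a) Let $\tau=\sup_l\eta_l\min\{1,l/k\}$. By (10), $\rho_k(D)\ge[\tau/(32\kappa^2)]^{1+1/k}$. Since $\tau\ge\eta_1/k\ge1/k$, this is at least $c\tau$.

(b) The upper bound is (4). Let $l$ be the largest index with $\eta_l\ge l/k$. Then $l/k\le\kappa$, and

$$\omega_k\le\eta_{l+1}+(l+1)/k\le4l/k.$$

Hence $\tau\ge(l/k)^2/\kappa\ge\omega_k^2/(16\kappa)$.

(c) By (b), $\epsilon\ge(c\omega_k^2)^k$. Fix $\gamma>0$, and let $K=\lceil(2+\gamma)k\rceil$. Note that $\omega_K\le\omega_k$. If $\omega_k$ is below a threshold depending only on $\kappa$ and $\gamma$, then (4) gives

$$e_{K+1}\le(4\kappa^2\omega_k)^{(2+\gamma)k}\le(c\omega_k^2)^k\le\epsilon.$$

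As $\omega_k\to0$, the second assertion follows. For the first, take $\gamma=1$. If $\omega_k$ is not below the threshold, then $\log(1/\epsilon)\le Ck$, and (5) applies. □

Convexity cannot be dropped from Theorem 3.1, whatever parametric method is used.

**Example 4.1.** Let $\Phi$ be continuous and piecewise affine with slopes in $[-2,-1]$. Take

$$p=2,\qquad S=[-M,M],\qquad g(x)=(1,2),\qquad f(x)=(x+\Phi(x),\,2x+\Phi(x)).$$

Then

$$\max_i[f_i(x)-\theta g_i(x)]=\Phi(x)+\max\{x-\theta,2(x-\theta)\}\ge\Phi(\theta),$$

with equality at $x=\theta$. Repeat the proof of Theorem 4.1 with $\lambda=1$, $\mu=2$, $m=1$, and the reply $x=\theta$. Every deterministic method using the values and solutions of $k$ subproblems has error at least $16^{-k-1}$ on one of these programs. So, in the nonconvex setting allowed in Ref. 4, no worst-case rate is better than linear.

## 5. General Denominators

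We now estimate the ladders in the cube. The upper bound adapts the Hilbert matrix argument for triangular truncation (Refs. 12–13).

We use M. Riesz's inequality with the constant of Pichorides (Ref. 14): for $2\le q<\infty$, the Hilbert transform has norm $\cot(\pi/(2q))\le2q/\pi$ on $L^q(R)$. Let $q'=q/(q-1)$.

**Proposition 5.1.** Let $2\le q<\infty$ and $\eta>0$. Let $u^0,\dots,u^l$ and $w^1,\dots,w^l$ be vectors with $\|u^i\|_q\le U$ and $\|w^j\|_{q'}\le W$. Suppose that $w^j\cdot u^i\ge\eta/2$ for $i\ge j$, and $w^j\cdot u^i\le-\eta/2$ for $i<j$. Then

$$\eta\le4qUW/\log(1+l/2).$$

**Proof.** Let $u(s)=u^i$ on $(2i,2i+1)$ and $w(t)=w^j$ on $(2j-1,2j)$, both being zero elsewhere. The integral

$$J=\iint\frac{w(t)\cdot u(s)}{s-t}\,ds\,dt$$

converges absolutely. Riesz's inequality in each coordinate, followed by Hölder's inequality, gives $J\le2q(l+1)UW$.

The integrand is nonnegative. For $1\le d\le l$, there are $2(l+1-d)$ pairs $(i,j)$ with $i-j+1=d$ or $j-i=d$. On their unit squares, $|s-t|\le2d$. Hence

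$$J\ge\frac\eta2\sum_{d=1}^l\frac{l+1-d}{d}=\frac\eta2(l+1)\sum_{d=2}^{l+1}\frac1d\ge\frac\eta2(l+1)\log(1+l/2).\qquad\square$$

Long ladders come from comparing integers through random fingerprints of their prefixes. This is a standard device of communication complexity. The resulting cubic rank bound for the triangular matrix is known; see Ref. 15.

Write $a\in\{0,\dots,m^n-1\}$ in base $m\ge2$ as $a_1\dots a_n$, and let $a_{<t}$ be the word $a_1\dots a_{t-1}$. In the constructions below, $n$ denotes the number of digits.

**Proposition 5.2.** Let $N=\lceil16n^2\log m\rceil$. There are vectors $\zeta(w)\in\{-1,1\}^N$, one for each word $w$ of length less than $n$, such that the antisymmetric matrix

$$A(a,b)=\frac1N\sum_{t=1}^n\operatorname{sgn}(a_t-b_t)\ \zeta(a_{<t})\cdot\zeta(b_{<t})$$

satisfies $1/2\le A(a,b)\le3/2$ for all $a>b$.

**Proof.** Choose the vectors independently and uniformly. Let $a>b$. The terms before the first differing digit vanish, and that digit contributes $1$. The later terms add up to $1/N$ times a sum of at most $nN$ independent signs. By Hoeffding's inequality, their total exceeds $1/2$ in absolute value with probability at most $2\exp(-N/(8n))\le2m^{-2n}$. There are fewer than $m^{2n}/2$ pairs $a>b$. □

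**Theorem 5.1.** Let $D=[1,\kappa]^p$.

(a) If $p\ge2$ and $2\le k\le\exp(p^{1/4})$, then

$$\rho_k(D)\asymp\min\{1,\log p/\log k\}.$$

The upper bound holds for all $k\ge2$.

(b) For all $p,k\ge1$,

$$c\,p^{-1}k^{-75/p^{1/3}}\le\rho_k(D)\le Ck^{-1/p}.$$

The algorithm of Section 3 satisfies both upper bounds.

**Proof.** (a) Apply Proposition 5.1 to a ladder, with

$$u^i=v^i-\tfrac12(\lambda+\mu)\mathbf 1,\qquad w^j=y^j,\qquad q=2+\log p.$$

We may take $U=\kappa p^{1/q}\le3\kappa$ and $W=1$. Thus $\eta_l\le C\log p/\log(1+l/2)$. With $l=\lceil\sqrt k\rceil$, we get $\omega_k\le C\log p/\log k$. The upper bound follows from (4) and $e_{k+1}\le1$.

For the lower bound, we use Theorem 4.2(a). Let $y^j$ be the $j$th unit vector, and let $v^i$ have its first $i$ coordinates equal to $2$ and the others equal to $1$. This ladder has length $p$ and gap $1$, which settles the case $k\le p$.

For bounded $p$, only finitely many $k$ occur, and $\rho_k(D)\ge c/k$ suffices. So let $p$ be large and $p<k\le\exp(p^{1/4})$. Apply Proposition 5.2 with

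$$m=\lfloor p^{1/5}\rfloor,\qquad n=\lceil\log(2k+1)/\log m\rceil=O(\log k/\log p).$$

Index coordinates by $(t,s,d,\varepsilon)$, where $1\le t\le n$, $1\le s\le N$, $0\le d<m$, and $\varepsilon=\pm1$. Their number is $2mnN=O(p^{19/20})$, which is at most $p$. Unused coordinates will always be $1$ in $v$ and $0$ in $y$.

Let $Y^b$ be the uniform distribution on the $nN$ coordinates $(t,s,b_t,\zeta_s(b_{<t}))$, and put

$$V^a_{t,s,d,\varepsilon}=\tfrac32+\tfrac12\,\varepsilon\,\zeta_s(a_{<t})\operatorname{sgn}(a_t-d)\in[1,2].$$

Then

$$Y^b\cdot V^a=3/2+A(a,b)/(2n).$$

So $v^i=V^{2i}$ and $y^j=Y^{2j-1}$ form a ladder of length $k$ and gap $1/(2n)$. This proves (a).

(b) The upper bound is (4). For $p<52$, the lower bound follows from $\rho_k(D)\ge c/k$. Otherwise, take $A$ from Proposition 5.2 with $m=2$ and $n=\lfloor(p/52)^{1/3}\rfloor$. Its rank is at most $2nN\le24n^3$.

We reuse the same coordinates at geometrically decreasing scales, in the spirit of Assouad's embedding (Ref. 16). Let $T=\lceil n^{-1}\log_2(2k+1)\rceil$. Now write integers $0\le a<2^{nT}$ in base $2^n$ as $a_0\dots a_{T-1}$. With $r=1/32$, define

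$$h(a)=\sum_{s<t}r^{s+t}A(a_s,a_t),\qquad K(a,b)=\sum_{s,t}r^{s+t}A(a_s,b_t)+h(a)-h(b).$$

The matrix $K$ is antisymmetric, and its rank $d$ is at most $24n^3+2\le p/2$.

A pair $s<t$ contributes to $K(a,b)$ the term

$$r^{s+t}\,[A(a_s,b_t)+A(a_t,b_s)+A(a_s,a_t)-A(b_s,b_t)],$$

which vanishes if $a_s=b_s$. So does the diagonal term $r^{2s}A(a_s,b_s)$. If $u$ is the first position where $a$ and $b$ differ, it follows that

$$|K(a,b)-r^{2u}A(a_u,b_u)|\le\frac32r^{2u}\left[\frac{r^2}{1-r^2}+\frac{4r}{(1-r)(1-r^2)}\right]<\frac14r^{2u}.$$

Hence $2^{-10T}\le K(a,b)\le2$ for $a>b$.

Choose $d$ columns $b^1,\dots,b^d$ of $K$ spanning the largest volume. By Cramer's rule,

$$K(a,b)=\sum_{s=1}^d\gamma_s(b)K(a,b^s),\qquad|\gamma_s(b)|\le1.$$

In $2d\le p$ coordinates, put

$$V^a_{s,\pm}=3/2\pm K(a,b^s)/4,\qquad Y^b_{s,\pm}=(1\pm\gamma_s(b))/(2d).$$

Then $Y^b\in\Delta$ and $Y^b\cdot V^a=3/2+K(a,b)/(4d)$. Taking even $a$ and odd $b$ as before, we obtain

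$$\eta_k\ge2^{-10T}/p\ge c\,p^{-1}k^{-10/n}.$$

Since $10/n\le75/p^{1/3}$, Theorem 4.2(a) completes the proof. □

Let $\ell=\log(1/\epsilon)$. For fixed $p$ and $\epsilon\to0$, part (b) places the optimal number of subproblems between

$$(p^{1/3}/75+o(1))\,\ell/\log\ell\qquad\text{and}\qquad(p+o(1))\,\ell/\log\ell.$$

Thus the number of ratios affects every parametric method, even in the limit. We do not know the correct order in $p$ here.

If the denominators may range from $1$ to $p$, bisection stays optimal, up to an absolute factor in the number of subproblems, for a very long time.

**Theorem 5.2.** There is an absolute constant $c_0>0$ such that, for all large $p$ and $1\le k\le\exp(p^{c_0})$,

$$300^{-k-1}\le E_k([1,p]^p)\le2^{-k-1}.$$

**Proof.** Bisection gives the upper bound.

Two parties with private random bits, holding $n$-bit integers $i$ and $j$, can decide whether $i\ge j$ with error probability at most $1/3$ by exchanging $O(\log n)$ bits (Ref. 17). A transcript $\pi$ has probability $\alpha_\pi(i)\beta_\pi(j)$, with both factors in $[0,1]$. We can take $n$ of the order of a fixed positive power of $p$, with at most $p-1$ accepting transcripts.

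Give each accepting transcript a coordinate, and set

$$v^i_\pi=1+(p-1)\alpha_\pi(i),\qquad y^j_\pi=\beta_\pi(j)/(p-1).$$

Let $v^i$ equal $1$ on the other coordinates, and put the remaining mass of $y^j$ there. Then $y^j\cdot v^i$ is $1$ plus the probability of acceptance. This is a ladder of length $2^n-1$ with levels $4/3$ and $5/3$. Apply (10). □

## 6. Affine Denominators

Suppose that the $g_i$ are affine and satisfy $1\le g_i\le\kappa$ on a Euclidean ball containing $S$. Then $D$ can be taken to be a possibly degenerate ellipsoid,

$$D=\{\beta+Bz\mid\|z\|_2\le1\}\subset[1,\kappa]^p. \tag{11}$$

In this case, superlinear convergence is uniform in the numbers of variables and ratios.

**Theorem 6.1.** For $k\ge2$, the supremum of $\rho_k(D)$ over all $p$ and all sets (11) is $\asymp1/\log k$. The algorithm of Section 3 attains this order.

**Proof.** Given a ladder, write $v^i=\beta+Bz^i$ with $\|z^i\|_2\le1$. Apply Proposition 5.1 with $q=2$ and

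$$u^i=(z^i,1),\qquad w^j=\big(B^Ty^j,\ y^j\cdot\beta-\tfrac12(\lambda+\mu)\big).$$

Here we may take $U=\sqrt2$ and $W=\sqrt2\,\kappa$. Thus $\eta_l\le16\kappa/\log(1+l/2)$, and $\omega_k\le C/\log k$. The upper bound follows from (4).

Conversely, let $n=\lceil\log_2(2k+1)\rceil$. Take orthonormal vectors $\chi(w)$ indexed by the nonempty binary words of length at most $n$. For $n$-bit integers $a,b$, define unit vectors

$$z^a=n^{-1/2}\sum_{t=1}^n\chi(a_1\dots a_t),\qquad w^b=n^{-1/2}\sum_{t=1}^n(1-2b_t)\,\chi(b_1\dots b_{t-1},1-b_t).$$

Only the first differing digit contributes to their product, so $w^b\cdot z^a=\operatorname{sgn}(a-b)/n$.

Let $p=k$, and let $D$ be the image of the unit ball under

$$z\mapsto(3/2+w^{2j-1}\cdot z/2)_{1\le j\le k}.$$

Its diameter in the maximum norm is $1$. The images of $z^0,z^2,\dots,z^{2k}$ and the coordinate vectors of $R^k$ form a ladder of length $k$ and gap $1/n$. Theorem 4.2(a) gives $\rho_k(D)\ge c/\log k$. □

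Consequently, the optimal worst-case number of subproblems for this class is

$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log\log(1/\epsilon)}.$$

We finally determine which norms can replace the Euclidean one. By James's theorem (Ref. 11), the following are equivalent for a Banach space $X$:

(i) $X$ is not superreflexive.

(ii) For some $\delta>0$ and every $l$, the unit ball contains $z^0,\dots,z^l$ such that $\operatorname{conv}\{z^i\mid i<j\}$ and $\operatorname{conv}\{z^i\mid i\ge j\}$ are at distance at least $\delta$, for $1\le j\le l$.

(iii) For every $l$, there are $z^0,\dots,z^l$ in the unit ball and functionals $w^1,\dots,w^l$ of norm at most $1$ such that $w^j(z^i)=0$ for $i<j$ and $w^j(z^i)=1/2$ for $i\ge j$.

**Corollary 6.1.** Let $D$ range over the affine images in $[1,\kappa]^p$ of unit balls of finite-dimensional subspaces of $X$, with $p$ arbitrary. Then $\sup_D\rho_k(D)\to0$ if and only if $X$ is superreflexive.

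**Proof.** A ladder with gap $\eta$ gives points as in (ii) with $\delta=\eta/\kappa$, because the functionals $B^Ty^j$ have norm at most $\kappa$. If $X$ is superreflexive, then $\eta_l\to0$ uniformly in $D$, and (4) applies.

Otherwise, use (iii) and the denominators $3/2+w^j(z)/2$. They give ladders of every length with gap $1/4$. By (10), $\sup_D\rho_k(D)$ stays bounded away from zero. □

## References

1. DINKELBACH, W., *On Nonlinear Fractional Programming*, Management Science, Vol. 13, pp. 492–498, 1967.
2. SCHAIBLE, S., *Fractional Programming, II: On Dinkelbach's Algorithm*, Management Science, Vol. 22, pp. 868–873, 1976.
3. WANG, J., CHEN, H., and XIA, Y., *Minimax-Optimal Root Finding for Monotone Concave Functions*, arXiv:2612.46638.
4. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *An Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 47, pp. 35–49, 1985.
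5. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *A Note on an Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 50, pp. 183–187, 1986.
6. BORDE, J., and CROUZEIX, J. P., *Convergence of a Dinkelbach-Type Algorithm in Generalized Fractional Programming*, Zeitschrift für Operations Research, Vol. 31, pp. A31–A54, 1987.
7. BARROS, A. I., FRENK, J. B. G., SCHAIBLE, S., and ZHANG, S., *A New Algorithm for Generalized Fractional Programs*, Mathematical Programming, Vol. 72, pp. 147–175, 1996.
8. BERNARD, J. C., and FERLAND, J. A., *Convergence of Interval-Type Algorithms for Generalized Fractional Programming*, Mathematical Programming, Vol. 43, pp. 349–363, 1989.
9. GUGAT, M., *A Fast Algorithm for a Class of Generalized Fractional Programs*, Management Science, Vol. 42, pp. 1493–1499, 1996.
10. MILLS, H. D., *Marginal Values of Matrix Games and Linear Programs*, Linear Inequalities and Related Systems, Edited by H. W. Kuhn and A. W. Tucker, Princeton University Press, 1956.
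11. JAMES, R. C., *Some Self-Dual Properties of Normed Linear Spaces*, Annals of Mathematics Studies, Vol. 69, pp. 159–175, 1972.
12. KWAPIEŃ, S., and PEŁCZYŃSKI, A., *The Main Triangle Projection in Matrix Spaces and Its Applications*, Studia Mathematica, Vol. 34, pp. 43–68, 1970.
13. SRINIVASAN, S., and YEHUDAYOFF, A., *The Discrepancy of Greater-Than*, arXiv:2309.08703, 2023.
14. PICHORIDES, S. K., *On the Best Values of the Constants in the Theorems of M. Riesz, Zygmund and Kolmogorov*, Studia Mathematica, Vol. 44, pp. 165–179, 1972.
15. ALON, N., LEE, T., SHRAIBMAN, A., and VEMPALA, S., *The Approximate Rank of a Matrix and Its Algorithmic Applications*, Proceedings of the 45th ACM Symposium on Theory of Computing, pp. 675–684, 2013.
16. ASSOUAD, P., *Plongements Lipschitziens dans $R^n$*, Bulletin de la Société Mathématique de France, Vol. 111, pp. 429–448, 1983.
17. NISAN, N., *The Communication Complexity of Threshold Gates*, Combinatorics, Paul Erdős Is Eighty, Vol. 1, pp. 301–315, 1993.
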